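# A Short Proof of Anitescu's Theorems on Degenerate Nonlinear Programs with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local minimum of an inequality-constrained program with twice continuously differentiable data, at which quadratic growth and the Mangasarian-Fromovitz constraint qualification hold. Anitescu proved that such a point satisfies an error bound and is therefore an isolated stationary point. We give a short, elementary proof, based on two Taylor expansions of the Lagrangian. The same argument yields his local linear convergence theorem for $L_\infty$ exact penalty sequential quadratic programming, provided that the penalty parameter exceeds the $\ell_1$ norm of every multiplier and that the Armijo rule, when used, starts from a stepsize of at most one. The last restriction is absent from the original preprint, and we show by an example that it cannot be dropped.

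## 1. Introduction

When the gradients of the active constraints of a nonlinear program (NLP) are linearly dependent, a minimum may have many Lagrange multipliers. The objective may then grow quadratically on the feasible set even though no multiplier makes the Hessian of the Lagrangian positive semidefinite on the critical cone. Anitescu [1] gave an example of this, and showed that sequential quadratic programming (SQP) can be analyzed without any such multiplier.

We consider the problem

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1}$$

near a feasible point $x^*$. Following [1], we suppose that the inactive constraints have been deleted, so that $g(x^*)=0$. We translate so that $x^*=0$ and $f(0)=0$. The assumptions are those of [1]:

1. The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable.
2. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds: some vector $p$ satisfies $\nabla g_i(0)^Tp<0$ for $i=1,\dots,m$.
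3. Quadratic growth holds: for some $\sigma>0$, we have $f(x)\ge\sigma\|x\|^2$ at all feasible $x$ near $0$.

Under these assumptions we prove the main result of [1], an error bound implying that $x^*$ is an isolated stationary point (Theorem 1 and Corollary 1). We then prove the linear convergence theorem of [1] for the exact penalty SQP method (Theorem 2). Both theorems follow from a single inequality, Lemma 2. Besides calculus and compactness, we use only Gordan's theorem of the alternative and the optimality conditions of a convex quadratic program (QP).

Our Theorem 2 is narrower than the statement in [1] in one respect. That statement allows any initial stepsize $s>0$ in the Armijo rule, whereas our rate requires $s\le1$. Section 4 shows that linear convergence can fail for $s>1$. Statements and numbering quoted from [1] refer to the 1999 preprint.

### 1.1. Earlier Work, Setting, and Notation

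Robinson [11] proved that $x^*$ is an isolated stationary point when MFCQ holds and the second-order sufficient condition holds for every multiplier. Anitescu [1] replaced the second hypothesis by quadratic growth. His proof pairs a multiplier $\lambda$ of the QP at $x$ with a multiplier at $x^*$ that lies within $O(\|x-x^*\|)$ of $\lambda$ and vanishes wherever $\lambda$ does. Constructing this partner takes Robinson's Lipschitz stability theorem, a Hoffman-type bound for polyhedra, and two further lemmas. A symmetric Taylor formula and a chain of estimates then give the error bound. The convergence rate needs an additional upper estimate of the penalty function.

A later route goes through variational analysis. Drusvyatskiy and Ioffe [5] showed that quadratic growth implies strong metric subregularity of the subdifferential for semi-algebraic functions, under a continuity condition. Chieu, Hien, Nghia and Tuan [4, Theorem 3.8] proved this for a class that includes finite maxima of $C^2$ functions. Li, Meng and Yang [9] obtained the Kurdyka-Łojasiewicz inequality with exponent $1/2$ for the same class. Drusvyatskiy and Lewis [6] transfer subregularity to a steplength error bound, and to linear convergence, for the prox-linear method. The deduction in [4] is the shortest that we know. It rests, however, on the twice epi-differentiability of max functions and on the theorem that computes the graphical derivative of a subdifferential from the second subderivative [12, Chapter 13].

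We keep Anitescu's idea of using two multipliers together, and identity (9) below is a condensed form of his Taylor computation. We also use the standard device, familiar from [11], of taking a limit of multipliers along a sequence of counterexamples. The simplification is that this limit is already an adequate partner. If nonnegative vectors $\lambda^k$ converge to $\lambda$, then $\lambda\le2\lambda^k$ for large $k$, so approximate complementarity passes from $\lambda^k$ to $\lambda$. No estimate of $\|\lambda^k-\lambda\|$ is needed, and neither is any second-order optimality condition or generalized second derivative.

The Lagrangian of (1) is $\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)$, and its derivatives are taken in $x$. A point $x$ is *stationary* if, for some $\lambda$,

$$\nabla\mathcal L(x,\lambda)=0,\qquad \lambda\ge0,\qquad g(x)\le0,\qquad \lambda^Tg(x)=0. \tag{2}$$

Let $\mathcal M$ be the set of such $\lambda$ at $x=0$. Multiplying the first equation by the MFCQ vector shows that $\mathcal M$ is bounded. Put $g_0\equiv0$, let $g^-=\max\{-g,0\}$ componentwise, and define

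$$P(x)=\max_{0\le i\le m}g_i(x),\qquad \phi(x)=f(x)+cP(x).$$

Throughout, the penalty parameter $c>0$ is any number such that

$$c>\sum_{i=1}^m\lambda_i\quad\text{for all }\lambda\in\mathcal M. \tag{3}$$

Let $\Lambda$ be the compact set of all $\lambda\in\mathbb R^m$ with $\lambda\ge0$ and $\sum_{i=1}^m\lambda_i\le c$. For $\lambda\in\Lambda$, write $\lambda_0=c-\sum_{i=1}^m\lambda_i$. The gap between the penalty function and the Lagrangian is

$$G(x,\lambda)=\phi(x)-\mathcal L(x,\lambda)=\sum_{i=0}^m\lambda_i\,\bigl(P(x)-g_i(x)\bigr). \tag{4}$$

Every factor in this sum is nonnegative.

## 2. An Error Bound and the Isolation of the Stationary Point

We first rescale and adjust the MFCQ vector. There exist a vector $p$, a number $b<c$, and a ball about $0$ on which

$$\nabla f(x)^Tp\le b,\qquad \nabla g_i(x)^Tp\le-1\quad(i=1,\dots,m). \tag{5}$$

For large $c$, a multiple of the MFCQ vector will do, and that case suffices for Theorem 1.

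To cover every $c$ satisfying (3), we use Gordan's theorem [10]: given finitely many vectors, either some vector has a negative inner product with all of them, or a nontrivial nonnegative combination of them is zero. Apply it to $(\nabla f(0),-c)$, $(0,-1)$ and the vectors $(\nabla g_i(0),1)$. A vanishing combination in which the first vector has weight $0$ is trivial, by MFCQ. One in which it has weight $1$ gives a $\lambda\in\mathcal M$ with $\sum_{i=1}^m\lambda_i\ge c$, contrary to (3). So the first alternative holds. The resulting vector can be scaled to the form $(p,1)$, and (5) follows by continuity.

The next lemma is known (see [3] and [1, Lemma 2]), and its proof is the usual restoration of feasibility.

**Lemma 1.** *For all $x$ near $0$, we have $\phi(x)\ge\frac\sigma2\|x\|^2$.*

*Proof.* Let $t=P(x)$ and $y=x+tp$, both of which tend to $0$ with $x$. By (5), $g_i(y)\le g_i(x)-t\le0$ for $i\ge1$, and $f(y)\le f(x)+bt$. Quadratic growth at the feasible point $y$ gives, for small $t$,

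$$\phi(x)\ \ge\ \sigma\|y\|^2+(c-b)t\ \ge\ \sigma\bigl(\|y\|^2+\|tp\|^2\bigr)\ \ge\ \tfrac\sigma2\|x\|^2. \qquad\blacksquare$$

The central step is the following inequality of Polyak-Łojasiewicz type.

**Lemma 2.** *There is a constant $C\ge1$ such that, for all $x$ near $0$ and all $\lambda\in\Lambda$,*

$$\phi(x)\le C\bigl(\|\nabla\mathcal L(x,\lambda)\|^2+G(x,\lambda)\bigr). \tag{6}$$

*Proof.* Otherwise there are $x_k\to0$ and $\lambda^k\in\Lambda$ such that, with $\phi_k=\phi(x_k)$,

$$\|\nabla\mathcal L(x_k,\lambda^k)\|^2+G(x_k,\lambda^k)<\phi_k/k. \tag{7}$$

In particular $\phi_k>0$. Pass to a subsequence along which $\lambda^k\to\lambda\in\Lambda$. Since $\phi_k\to0$, (7) gives $\nabla\mathcal L(0,\lambda)=0$.

For large $k$ we have $\lambda_i\le2\lambda_i^k$ for $i=0,\dots,m$: this is trivial if $\lambda_i=0$, and follows from convergence if $\lambda_i>0$. Hence (4) and (7) give $0\le G(x_k,\lambda)\le2G(x_k,\lambda^k)=o(\phi_k)$, and so

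$$\mathcal L(x_k,\lambda)+\mathcal L(x_k,\lambda^k)=2\phi_k+o(\phi_k). \tag{8}$$

Let $Q=\nabla^2\mathcal L(0,\lambda)$. Expand $\mathcal L(\cdot,\lambda)$ about $0$ and $\mathcal L(\cdot,\lambda^k)$ about $x_k$. Both functions vanish at $0$, and $\nabla^2\mathcal L$ is jointly continuous, so

$$\begin{aligned}
\mathcal L(x_k,\lambda)&=\tfrac12x_k^TQx_k+o(\|x_k\|^2),\\
0&=\mathcal L(x_k,\lambda^k)-\nabla\mathcal L(x_k,\lambda^k)^Tx_k+\tfrac12x_k^TQx_k+o(\|x_k\|^2).
\end{aligned}$$

Subtracting eliminates $Q$:

$$\mathcal L(x_k,\lambda)+\mathcal L(x_k,\lambda^k)=\nabla\mathcal L(x_k,\lambda^k)^Tx_k+o(\|x_k\|^2). \tag{9}$$

By Lemma 1, $\|x_k\|=O(\sqrt{\phi_k})$. By (7), $\|\nabla\mathcal L(x_k,\lambda^k)\|=o(\sqrt{\phi_k})$. The right side of (9) is therefore $o(\phi_k)$, which contradicts (8). ∎

**Theorem 1.** *Under assumptions 1–3, there is $c_\sigma>0$ such that, for all $x$ near $0$ and every $\lambda\ge0$,*

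$$\|\nabla\mathcal L(x,\lambda)\|^2+P(x)+\lambda^Tg^-(x)\ \ge\ c_\sigma\|x\|^2. \tag{10}$$

*In particular, $\|d\|^2+P(x)+\lambda^Tg^-(x)\ge c_\sigma\|x\|^2$ when $d$ is the solution and $\lambda$ is any multiplier of*

$$\min_d\ \nabla f(x)^Td+\tfrac12\|d\|^2\quad\text{subject to}\quad g_i(x)+\nabla g_i(x)^Td\le0,\quad i=1,\dots,m. \tag{11}$$

*Proof.* If $\lambda\in\Lambda$, then $G(x,\lambda)=cP(x)-\lambda^Tg(x)\le cP(x)+\lambda^Tg^-(x)$. Lemmas 1 and 2 then give (10) with $c_\sigma=\sigma/(2C\max\{1,c\})$.

If $\lambda\notin\Lambda$, then (5) gives $\nabla\mathcal L(x,\lambda)^Tp\le b-c<0$. Thus $\|\nabla\mathcal L(x,\lambda)\|\ge(c-b)/\|p\|$, and (10) holds once $x$ is small.

Finally, (11) has the feasible point $P(x)p$, and its solution satisfies $d=-\nabla\mathcal L(x,\lambda)$. ∎

The last assertion of the theorem is [1, Theorem 1].

**Corollary 1.** *Under assumptions 1–3, no point near $x^*$ other than $x^*$ is stationary.*

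*Proof.* The left side of (10) vanishes whenever (2) holds. ∎

The classical second-order sufficient condition for a single multiplier implies quadratic growth [7], so this also recovers [1, Corollary 2].

## 3. Linear Convergence of the Exact Penalty SQP Method

At a point $x$, the method computes the solution $(d,\zeta)$ of

$$\min_{d,\zeta}\ \nabla f(x)^Td+\tfrac12\|d\|^2+c\zeta\quad\text{subject to}\quad g_i(x)+\nabla g_i(x)^Td\le\zeta,\quad i=0,\dots,m. \tag{12}$$

We work with (12) directly, and never need to compare it with (11).

### 3.1. The Descent Estimate

At the solution, $\zeta=\max_{0\le i\le m}\bigl(g_i(x)+\nabla g_i(x)^Td\bigr)$. The optimality conditions provide a $\lambda\in\Lambda$ with

$$d=-\nabla\mathcal L(x,\lambda),\qquad \lambda_i\bigl(g_i(x)+\nabla g_i(x)^Td-\zeta\bigr)=0\quad(i=0,\dots,m). \tag{13}$$

Summing the complementarity relations gives $c\zeta=\lambda^Tg(x)-\|d\|^2-\nabla f(x)^Td$. The decrease predicted by the linearization is therefore

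$$\Delta(x):=cP(x)-c\zeta-\nabla f(x)^Td=\|d\|^2+G(x,\lambda). \tag{14}$$

Thus $\Delta(x)\ge\|d\|^2$, and Lemma 2 says that $\phi(x)\le C\Delta(x)$ near $0$.

**Lemma 3.** *For every bounded set there is $K>0$ such that, for $x$ in that set and $\alpha\in[0,1]$,*

$$\phi(x+\alpha d)\le\phi(x)-\alpha\Delta(x)+K\alpha^2\|d\|^2. \tag{15}$$

*Proof.* By (13), $d$ is bounded on the set. Taylor's theorem and the constraints of (12) give, for a uniform $K'>0$ and $i=0,\dots,m$,

$$\begin{aligned}
f(x+\alpha d)&\le f(x)+\alpha\nabla f(x)^Td+K'\alpha^2\|d\|^2,\\
g_i(x+\alpha d)&\le(1-\alpha)P(x)+\alpha\zeta+K'\alpha^2\|d\|^2.
\end{aligned}$$

Maximize the second inequality over $i$, multiply it by $c$, and add the first. ∎

### 3.2. Stepsize Rules and the Convergence Theorem

The next iterate is $x^+=x+\alpha d$, where $\alpha$ is chosen by one of the three rules considered in [1, 2].

- **(a) Minimization.** The stepsize minimizes $\phi(x+\alpha d)$ over $\alpha\ge0$. The minimum is assumed to be attained.
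- **(b) Limited minimization.** The stepsize minimizes $\phi(x+\alpha d)$ over $[0,s]$, for a fixed $s>0$.
- **(c) Armijo.** For fixed $s>0$, $\tau\in(0,1)$ and $\eta\in(0,\frac12)$, the stepsize is the first of $s,\tau s,\tau^2s,\dots$ for which $\phi(x)-\phi(x+\alpha d)\ge\eta\alpha\|d\|^2$.

**Lemma 4.** *For every bounded set there is $\theta\in(0,1)$ such that, on that set, the decrease $D=\phi(x)-\phi(x^+)$ satisfies $D\ge\theta\|d\|^2$. Under rule (a), rule (b), or rule (c) with $s\le1$, it also satisfies $D\ge\theta\Delta(x)$.*

*Proof.* Let $\bar\alpha=\min\{1,s,1/(2K)\}$, with $s=1$ for rule (a). By (14) and (15),

$$\phi(x)-\phi(x+\alpha d)\ge\tfrac12\alpha\Delta(x)\qquad(0\le\alpha\le\bar\alpha). \tag{16}$$

This settles rules (a) and (b). Under rule (c), every trial stepsize not exceeding $\bar\alpha$ passes the test. The accepted $\alpha$ is therefore at least $\tau\bar\alpha$, and $D\ge\eta\tau\bar\alpha\|d\|^2$. If $s\le1$, then (15) applies to the accepted $\alpha$. Combined with the Armijo test, it gives

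$$\tau\bar\alpha\,\Delta(x)\le\alpha\Delta(x)\le D+K\alpha\|d\|^2\le(1+K/\eta)D. \qquad\blacksquare$$

The rate now follows by the usual Polyak-Łojasiewicz argument (see [8]). Part (i) below is classical [2], and we prove it to keep the paper self-contained.

**Theorem 2.** *Suppose that assumptions 1–3 and (3) hold, and let $x_k$ be generated by rule (a), (b) or (c).*

*(i) Every accumulation point of $x_k$ is a stationary point of $\phi$, that is, all directional derivatives of $\phi$ there are nonnegative.*

*(ii) Suppose that $x_k\to0$, and that $s\le1$ if rule (c) is used. Then there is $q\in(0,1)$ such that $0\le\phi(x_{k+1})\le q\,\phi(x_k)$ for large $k$, and $\|x_k\|=O(q^{k/2})$. Thus the penalty values converge Q-linearly and the iterates R-linearly.*

*(iii) Under rule (b), or rule (c) with $s\le1$, we have $x_k\to0$ whenever $x_0$ is sufficiently close to $0$.*

*Proof.* (i) Let $x_k\to\bar x$ along a subsequence. The values $\phi(x_k)$ are nonincreasing, so they converge to $\phi(\bar x)$. Along the subsequence, Lemma 4 gives $d_k\to0$, and hence $\zeta_k\to P(\bar x)$. Let $\lambda\in\Lambda$ be an accumulation point of the corresponding multipliers. Taking limits in (13) gives $\nabla\mathcal L(\bar x,\lambda)=0$ and $G(\bar x,\lambda)=0$. Since $\phi\ge\mathcal L(\cdot,\lambda)$ everywhere, with equality at $\bar x$, the claim follows.

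(ii) For $x$ near $0$, Lemmas 2 and 4 give

$$\phi(x^+)\le\phi(x)-\theta\Delta(x)\le(1-\theta/C)\,\phi(x). \tag{17}$$

Take $q=1-\theta/C$ and apply Lemma 1.

(iii) Let Lemma 1, (16) and (17) hold for $\|x\|\le2r$. Since $d$ is bounded there, we can fix $\alpha_0\in(0,\bar\alpha]$ with $\alpha_0\|d\|\le r$. For $\|x\|\le r$ we then have

$$0\le\phi(x+\alpha_0d)\le\phi(x)-\tfrac12\alpha_0\|d\|^2.$$

So $\|x\|$ and $\|d\|$ are both $O(\sqrt{\phi(x)})$ on this ball. For small $\varepsilon>0$, it follows that $\|x\|+s\|d\|\le r$ on the neighborhood $U=\{x:\|x\|\le r,\ \phi(x)<\varepsilon\}$ of $0$. Since $\phi$ does not increase, iterates that start in $U$ remain in $U$. Now (17) and Lemma 1 give $x_k\to0$. ∎

If $\|d\|^2$ is replaced by $\Delta(x)$ in the Armijo test, then (ii) and (iii) hold for every $s>0$. Indeed, (16) still gives $\alpha\ge\tau\bar\alpha$, and the test itself gives $D\ge\eta\tau\bar\alpha\,\Delta(x)$.

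## 4. An Example with Sublinear Convergence for Long Armijo Steps

In [1, (85)], a descent estimate proved for short stepsizes is applied to the accepted stepsize, which may be longer. Lemma 4 closes this gap when $s\le1$. It cannot be closed for general $s$.

Take $n=m=1$ and

$$f(x)=x-3x^2,\qquad g(x)=-x-x^2,\qquad c=3,\qquad s=3,\qquad \tau=\tfrac12,$$

with any $\eta\in(0,\frac12)$. Near $0$ the feasible set is $x\ge0$. Assumptions 1–3 hold with $\sigma=1$, and $\mathcal M=\{1\}$, so (3) holds too. For small $x$,

$$\phi(x)=x-3x^2\quad(x\ge0),\qquad \phi(x)=-2x-6x^2\quad(x\le0).$$

The solution of (12) is $\zeta=0$ and

$$d=-\frac{x+x^2}{1+2x}=-x+x^2+O(|x|^3).$$

Indeed, both constraints are active there, and (13) holds with $\lambda=(d+1-6x)/(1+2x)$, which lies in $(0,3)$.

Let $x>0$ be small. The stepsize $3$ gives the penalty value $4x+O(x^2)$ and is rejected. The stepsize $\frac32$ gives

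$$x^+=-\tfrac12x+\tfrac32x^2+O(x^3),\qquad D=\tfrac32x^2+O(x^3),$$

and is accepted. For small $x<0$, the stepsize $3$ gives

$$x^+=-2x+3x^2+O(|x|^3),\qquad D=3x^2+O(|x|^3),$$

and is accepted.

Two iterations therefore send a small $x>0$ to $x-\frac94x^2+O(x^3)$. From any small $x_0>0$, the iterates converge to $0$, and $1/x_{2k+2}-1/x_{2k}\to\frac94$. Hence $x_{2k}\sim\phi(x_{2k})\sim4/(9k)$. Neither the iterates nor the penalty values converge linearly.

## 5. Conclusions

For twice continuously differentiable data, the error bound of [1] under MFCQ and quadratic growth reduces to two facts. A limit of multipliers inherits approximate complementarity, and the Hessian cancels between two Taylor expansions of the Lagrangian. The same inequality gives local linear convergence of the exact penalty SQP method for every penalty parameter satisfying (3), with initial Armijo stepsize at most one.

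Because Lemma 2 is proved by compactness, it gives no numerical value for $C$, and hence none for the rate $q$.

## References

1. M. Anitescu, "Degenerate nonlinear programming with a quadratic growth condition", Preprint ANL/MCS-P761-0699, Argonne National Laboratory, 1999. Journal version: *SIAM Journal on Optimization* **10** (2000), 1116–1135.
2. D. P. Bertsekas, *Nonlinear Programming*, Athena Scientific, Belmont, 1995.
3. J. F. Bonnans and A. Ioffe, "Second-order sufficiency and quadratic growth for nonisolated minima", *Mathematics of Operations Research* **20** (1995), 801–817.
4. N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, "Second order optimality conditions for strong local minimizers via subgradient graphical derivative", arXiv:1903.05746, 2019.
5. D. Drusvyatskiy and A. D. Ioffe, "Quadratic growth and critical point stability of semi-algebraic functions", arXiv:1309.1446, 2013.
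6. D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods", arXiv:1602.06661, 2016.
7. A. V. Fiacco, *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*, Academic Press, New York, 1983.
8. H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition", arXiv:1608.04636, 2016.
9. M. H. Li, K. W. Meng and X. Q. Yang, "Variational analysis of Kurdyka-Łojasiewicz property, exponent and modulus", arXiv:2308.15760, 2023.
10. O. L. Mangasarian, *Nonlinear Programming*, McGraw-Hill, New York, 1969.
11. S. M. Robinson, "Generalized equations and their solutions, Part II: Applications to nonlinear programming", *Mathematical Programming Study* **19** (1982), 200–221.
12. R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
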